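\documentclass[12pt,reqno]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\title[Bucket brigades with a fast middle worker]{Bucket Brigades with a Fast Middle Worker: Threshold for Chaos and Irregularity of the Production Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{37N40, 90B30, 37E05}
\keywords{bucket brigades; production rate; chaos; skew tent map}

\begin{document}

\begin{abstract}
In a bucket brigade, workers hand items down a production line without overtaking one another. Alghouass, Driouch, Lagmah, and Meunier (2026) pointed out that three workers with constant velocities $v_1,v_2,v_3$, the last being the slowest, may robustly avoid the $3$-cycle described by Bartholdi, Bunimovich, and Eisenstein ({\em Operations Research}, 1999). We ask how much the line then produces, and what is gained by making a worker faster.

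Assume $v_1>v_3$ and $v_2>v_1+v_3$. We prove that the initial positions avoiding the $3$-cycle have positive area exactly when an explicit polynomial inequality holds. In that case, almost all of them lead to chaotic motion with one and the same production rate, larger than that of the cycle. On an explicit open subset of these velocities, this rate is nowhere monotone in each of $v_1,v_2,v_3$. More precisely, as the size of an increase in one velocity goes to zero, the proportion of velocities at which it lowers the rate goes to one half.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Context}
Each worker of a bucket brigade carries an item along a production line, and slows down when blocked by the next worker. When the last worker completes an item, everybody walks back and takes over the item of his predecessor, and the first worker starts a new one. Bartholdi and Eisenstein~\cite{BE} proved that such a line balances itself when the workers are sequenced from the slowest to the fastest. With constant velocities, its production rate is then the sum of the velocities, so every gain in velocity is turned into output.

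Bartholdi, Bunimovich, and Eisenstein~\cite{BBE} considered all orderings of three workers. When the last worker is the slowest (their Region~3), they describe the system as falling into a $3$-cycle in which everybody moves at the slowest pace. Alghouass, Driouch, Lagmah, and Meunier~\cite{ADLM} recently challenged this picture. For $v_3<v_1<v_2$, they propose a set $\Sigma$ of positive area from which the system does not escape, and they report cycles of length $63{,}667$ for the velocities $(1.2,3,1)$.

This raises a question that does not seem to have been asked. {\em Does a brigade that avoids the $3$-cycle have a production rate, and how does this rate respond when a worker becomes faster?} We study it when the middle worker is faster than the two others together, as in the example above.

Chaos in bucket brigades was exhibited by Bartholdi, Eisenstein, and Lim~\cite{BEL}, in a different model where workers may overtake and walk back at finite velocities. We know of no earlier proof of typical chaotic behavior in the original model with constant velocities. Our dynamics is an instance of the border-collision normal form with a zero determinant. For that family, the use of a one-dimensional return map, the appearance of skew tent maps, and the destruction of attractors by collision with a cycle are known ideas; see Kowalczyk~\cite{Kow} and Simpson~\cite{Sim24,Sim26}. The main theorems of~\cite{Sim26} describe the return map when the fixed point is a repelling focus, whereas ours is a saddle. It is also known that averages of tent-like maps can depend irregularly on parameters; see Baladi~\cite{Bal}, and de Lima and Smania~\cite{dLS}, whose central limit theorem is an essential tool here.

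\subsection{Model}

\subsubsection{Reset function}
We work in the no-station setting of~\cite{BBE,ADLM}. The line is $[0,1]$, the three workers have constant velocities $v_1,v_2,v_3$, and walking back takes no time. Set $a\coloneqq v_1/v_3$ and $b\coloneqq v_2/v_3$. Just after a {\em reset}, i.e., the completion of an item, the workers stand at $(0,x,y)$ with $0\leq x\leq y\leq1$. The next reset comes after a time $(1-y)/v_3$. When $a\leq b$, it replaces $(x,y)$ by
\[
f(x,y)=\Bigl(\min\bigl(1,a(1-y)\bigr),\ \min\bigl(1,x+b(1-y)\bigr)\Bigr)\,;
\]
see~\cite[Section~2.2]{ADLM}. Write $(x_j,y_j)\coloneqq f^j(x_0,y_0)$, $u_j\coloneqq1-y_j$, and $u_{-1}\coloneqq x_0/a$. With the notation $r^\pm\coloneqq\max(\pm r,0)$, we have
\begin{equation}\label{eq:rec}
u_{j+1}=(1-bu_j-au_{j-1})^+\qquad\text{for all $j\geq0$.}
\end{equation}

\subsubsection{Production rate}
The {\em production rate} of a trajectory is the limit, if it exists, of $Nv_3/(u_0+\dots+u_{N-1})$ as $N\to\infty$. For $1<a\leq b$, the {\em standard cycle} is $(1,1),(0,1),(0,0)$, and its production rate is $3v_3$. It is reached if and only if two consecutive $u_j$ vanish. We denote by $\mathcal C$ the set of initial positions from which it is never reached.

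\subsection{Main contributions}
Except in Section~\ref{subsec:eight}, we assume
\begin{equation}\label{eq:H}
v_1>v_3\qquad\text{and}\qquad v_2>v_1+v_3\,,
\end{equation}
i.e., $a>1$ and $b>a+1$. The results involve the two quantities
\[
\kappa\coloneqq(a-1)(b^2-a)\qquad\text{and}\qquad\Delta\coloneqq a(b-a)(ab-1)-b\kappa\,.
\]
Our first theorem describes the behavior of almost every trajectory.

\begin{theorem}\label{thm:threshold}
Assume~\eqref{eq:H}.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\Delta<0$, then almost every initial position reaches the standard cycle.
\item If $\Delta\geq0$, then $\mathcal C$ has positive area. Almost all initial positions in $\mathcal C$ have the same production rate $R=R(v_1,v_2,v_3)$, and $R\geq v_1+2v_3>3v_3$. For almost all of them, the numbers $x_j$, taken along the indices $j$ with $y_j=1$, are equidistributed with respect to one and the same absolutely continuous probability measure.
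\end{enumerate}
\end{theorem}

The motion in case~(ii) is chaotic in the following sense: the returns to the side $y=1$ follow a uniformly expanding map with an ergodic absolutely continuous invariant measure. The velocities $(1.2,3,1)$ give $\Delta=0.936$ and belong to this case.

We then study $R$ on the open set
\[
\Omega\coloneqq\{(v_1,v_2,v_3)\colon\text{\eqref{eq:H} holds and }\kappa<1\}\,.
\]
Whenever $v_2>2v_3$, the velocities lie in $\Omega$ for all $v_1$ slightly above $v_3$. Our second theorem says that, in $\Omega$, a very small increase in the velocity of a worker is as likely to hurt as to help.

\begin{theorem}\label{thm:coin}
On $\Omega$, we have $\Delta>0$ and $R>2(v_1+v_3)$. Fix any two of the velocities, and see $R$ as a function of the third one, denoted by $t$. Let $t$ be uniformly distributed on a compact interval $S$ of positive length along which the velocities stay in $\Omega$. Then, for every $C\geq0$,
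\[
\lim_{h\to0^+}\mathbb P\bigl(R(t+h)-R(t)<-Ch\bigr)=\lim_{h\to0^+}\mathbb P\bigl(R(t+h)-R(t)>Ch\bigr)=\frac12\,.
\]
In particular, $R$ is monotone on no segment of $\Omega$ parallel to a coordinate axis.
\end{theorem}

There are even explicit velocities at which the marginal value of speed is infinitely negative.

\begin{proposition}\label{prop:infinite}
At every point of $\Omega$ with $v_2^2(v_1^2-v_3^2)=v_1^3v_3$, we have
\[
\frac{\partial R}{\partial v_1}=\frac{\partial R}{\partial v_2}=-\infty\qquad\text{and}\qquad\frac{\partial R}{\partial v_3}=+\infty\,.
\]
\end{proposition}

One such point is $v_1=1.1$, $v_2=\sqrt{1331/210}\approx2.518$, $v_3=1$.

The proofs are in Section~\ref{sec:proofs}. Section~\ref{sec:compl} discusses the size of these effects and the set $\Sigma$. It also shows that Region~3 contains stable cycles other than the standard one when~\eqref{eq:H} fails.

\section{Proofs}\label{sec:proofs}

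\subsection{The return map}
Start from the position $(1-s,1)$ with $s\in(0,1]$, so that $u_0=0$ and $u_1=s$. If there is a first index $m=m(s)\geq2$ with $u_m=0$, set $F(s)\coloneqq u_{m+1}$. The position after $m$ resets is then $(1-F(s),1)$. It lies on the standard cycle exactly when $F(s)=0$.

By~\eqref{eq:H}, the roots of $X^2-bX+a$ satisfy $0<\mu<1<\lambda$. Set $P_m\coloneqq(\lambda^m-\mu^m)/(\lambda-\mu)$. This sequence increases, with $P_1=1$, $P_2=b$, $P_3=b^2-a$, and $P_{m+1}=\lambda P_m+\mu^m$. Set also
\[
w\coloneqq\frac1{1+a+b}\,,\qquad z\coloneqq\frac1{1+a}\,,\qquad s_\infty\coloneqq w(1+\mu)=\frac1{1+\lambda}\,,\qquad c_\infty\coloneqq w(1+\lambda)\,,
\]
\[
s_m\coloneqq s_\infty+w\,\frac{(-1)^m-\mu^m}{P_m}\,,\qquad c_m\coloneqq c_\infty+w\,\frac{\mu^m-(-a)^m}{P_m}\,,
\]
and $d_m\coloneqq1-ac_m$ for $2\leq m\leq\infty$. For $1<r<\bar r$, both sequences $(r^m\pm1)/(\bar r^m-1)$ decrease to $0$. Taking $\bar r=\lambda/\mu$ and $r\in\{1/\mu,\lambda\}$, we get $s_m\to s_\infty$, $c_m\to c_\infty$, and
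\[
0=s_1<s_3<\dots<s_\infty<\dots<s_4<s_2\,,\qquad c_2<c_4<\dots<c_\infty<\dots<c_5<c_3\,.
\]
Let $I_2\coloneqq[s_2,1]$, let $I_m\coloneqq[s_m,s_{m-2})$ for even $m\geq4$, and let $I_m\coloneqq(s_{m-2},s_m]$ for odd $m\geq3$. These intervals partition $(0,1]\setminus\{s_\infty\}$.

\begin{lemma}\label{lem:branches}
On $I_m$, we have $m(s)=m$ and $F=F_m^+$, where $F_m(s)\coloneqq c_m-aP_{m-1}|s-s_m|$. Moreover, $F_{m+2}(s_m)=d_m$ for $m\geq2$.
\end{lemma}

\begin{proof}
The solution of $\ell_{j+1}=1-b\ell_j-a\ell_{j-1}$ with $\ell_0=0$ and $\ell_1=s$ is
\[
\ell_j(s)=w\bigl(1-(-\mu)^j\bigr)+(-1)^{j-1}P_j(s-s_\infty)=(-1)^{j-1}P_j(s-s_j)\,.
\]
For $s\in I_m$, the first $j\geq2$ with $\ell_j(s)\leq0$ is thus $m$, and $F(s)=(1-a\ell_{m-1}(s))^+$. Substitution gives $\ell_{m+1}(s_m)=c_m$. Since $\ell_m(s_m)=0$, we get $1-a\ell_{m-1}(s_m)=c_m$ and $1-a\ell_{m+1}(s_m)=d_m$. Both assertions follow.
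\end{proof}

In particular, $F_2(s)=1-as$ on $I_2$, with fixed point $z$, and $F_3(s)=1-a+abs$ on $I_3$. Moreover,
\[
s_2=\frac1b\,,\qquad c_2=1-\frac ab\,,\qquad s_3=\frac{b-1}{b^2-a}\,,\qquad c_3=1-\frac{a(b-a)}{b^2-a}\,,\qquad d_2<s_2<z<c_2\,.
\]
The next lemma gathers the inequalities needed to locate the threshold.

\begin{lemma}\label{lem:ineq}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item\label{i:even} For even $m$, we have $c_m-z\geq a(z-s_m)$.
\item\label{i:odd} If $\kappa>1$, then $aP_4(s_5-d_\infty)>c_5-c_\infty$ and $d_5<s_3$.
\item\label{i:delta} If $\kappa\leq1$, then $\Delta>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{i:even} Since $b>a+1$, we have $P_{j+1}-P_j\geq a(P_j-P_{j-1})$, and hence $(a-1)P_j\geq a^j-1$. Using $c_\infty+as_\infty-1=w\mu(a-1)$, we get for even $m$
\[
P_m(c_m+as_m-1)/w=a\bigl((a-1)P_{m-1}-(a^{m-1}-1)\bigr)\geq0\,.
\]

\ref{i:odd} We have $a-1>1/P_3$ and $\lambda>a$. Thus $\lambda^3-1=(\lambda-1)(\lambda^2+\lambda+1)>\kappa>1$. It follows that $\lambda^3>2$, $\lambda>5/4$, and $\lambda^5>3$. We also have $s_\infty-d_\infty=w\lambda(a-1)$, $P_5=\lambda^2P_3+\mu^3(\lambda+\mu)$, and $\lambda(\lambda+\mu)\geq\frac23P_3$. Therefore
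\[
P_5(s_5-d_\infty)/w>\lambda P_5/P_3-1-\mu^5\geq\lambda^3+\tfrac23\mu^3-1-\mu^5\geq\lambda^3-\tfrac43>\lambda^3/3\,.
\]
The AM--GM inequality gives $P_4\geq4a^{3/2}$. Hence $aP_4\lambda^3/3>\frac43a^5>a^5+\mu^5=P_5(c_5-c_\infty)/w$, which proves the first inequality. For the second, we use $P_5\leq2\lambda^2P_3<\lambda^6P_3$:
\[
P_3(s_3-d_5)/w=\lambda\kappa-1-\mu^3+a(a^5+\mu^5)P_3/P_5>\tfrac14-\mu^3+\mu^6\geq0\,.
\]

\ref{i:delta} We have $\Delta=b(H-\kappa)$ with $H\coloneqq a(b-a)(a-1/b)$. If $a\geq5/4$, then $H>\frac54(\frac54-\frac49)>1$. If $b\geq a+2$, then $H>4/3$. There remains the case $a<5/4$ and $a+1<b<a+2$. As a polynomial in $b$, $\Delta$ is a cubic with negative leading coefficient. Its values at $0$, $a$, $a+1$, $a+2$ are
\[
a^2>0\,,\qquad-a^2(a-1)^2<0\,,\qquad1+a^2-a^4>0\,,\qquad8-a^2(a+1)^2>0\,.
\]
Its three roots lie thus in $(0,a)$, $(a,a+1)$, and $(a+2,\infty)$, and it is positive on $[a+1,a+2]$.
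\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}
Let $B$ be the set of those $s\in(0,1]$ whose iterates under $F$ are all defined and nonzero. Only countably many points have an iterate equal to $s_\infty$. Up to these points, $B$ consists of the $s$ with $(1-s,1)\in\mathcal C$. Set
\[
p\coloneqq\frac{a-1}{ab-1}\qquad\text{and}\qquad q\coloneqq\frac{b-1}{ab-1}\,.
\]

\begin{lemma}\label{lem:trap}
We have $B\subseteq[p,q]$, and $c_3\leq q$ if and only if $\Delta\geq0$. In that case, $[p,q]\setminus B$ is countable.
\end{lemma}

\begin{proof}
We have $s_2<q<1$, and $p<s_3$ because $a^2+b^2+1>ab+a+b$. Since $F_2(q)=p$ and $F_3(s)=p+ab(s-p)$ on $I_3$, every point outside $[p,q]$ is eventually sent to $0$. Next,
\[
q-c_3=\frac{\Delta}{(b^2-a)(ab-1)}\,.
\]
If $c_3\leq q$, then $c_m\leq q$ and $d_m\geq p$ for all $m\geq2$. Lemma~\ref{lem:branches} then shows that $F$ maps $[p,q]\setminus\{s_\infty\}$ into $[p,q]$.
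\end{proof}

When $\Delta<0$, the interval $[p,q]$ leaks, but we must still exclude a smaller attractor inside it. We write {\em acip} for absolutely continuous invariant probability measure, and we use the following case of the results of Rychlik~\cite{Ry}.

\begin{quote}
Let a self-map of a compact interval be affine, with slopes $\gamma_i$, on countably many disjoint intervals covering all but countably many points. Assume $\inf|\gamma_i|>1$ and $\sum1/|\gamma_i|<\infty$. Then it has finitely many ergodic acips, and their densities have bounded variation. The Ces\`aro averages of the images of any absolutely continuous probability measure converge in total variation to a convex combination of them.
\end{quote}

In particular, every forward-invariant set of positive Lebesgue measure has full measure for some ergodic acip. We apply this to the self-map of $[0,1]$ equal on each $I_m$ to the fractional part of $F_m$. This map coincides with $F$ on $B$.

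\begin{lemma}\label{lem:unique}
There is at most one ergodic acip $\nu$ with $\nu(B)=1$. If there is one, then $\Delta\geq0$.
\end{lemma}

\begin{proof}
Given such a $\nu$, call an open interval {\em full} if the density of $\nu$ is positive almost everywhere on it. Full intervals exist because the density has bounded variation. The maximal ones are disjoint, so there is a longest one, say $K$. By invariance, the image under $F_m$ of a full interval contained in $I_m$ is full.

Since all slopes exceed $1$ in absolute value, $K$ contains some $s_m$ with $m\geq2$. If it contains two of these points, then it contains some $I_m$ with $m\geq4$. The interval $(d_{m-2},c_m)$ is then full, and so is its subinterval $(d_2,c_2)$. If $K$ contains only one of them, then this point is $s_2$. Indeed, otherwise both parts of $K$ would be expanded by at least $ab>2$, and one of the images would be longer than $K$. In all cases, a neighborhood of $s_2$ is full. Distinct ergodic measures are mutually singular, so $\nu$ is unique.

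By Lemma~\ref{lem:ineq}\ref{i:delta}, it remains to prove $\Delta\geq0$ when $\kappa>1$. We proceed in three steps.

\smallskip
{\em Step 1: the interval $(d_2,c_2)$ is full.} We may assume that $K=(d,c)$ contains $s_2$ and no other $s_m$. The part $(d,s_2)$ is expanded by $aP_3$. If $c\leq z$, then $(s_2,c)$ and its image lie in $I_2$, and two iterations expand this part by $a^2$. As $K$ is longest, this forces $1/(aP_3)+1/a^2\geq1$, which contradicts $1/P_3<a-1$. So $c>z$. The full interval $(1-ac,c_2)$ then meets $K$ at $z$, whence $c\geq c_2$. The image $(d_2,c_2)$ of $(s_2,c_2)$ is therefore full.

From now on, $(d,c)$ denotes the maximal full interval containing $(d_2,c_2)$. It contains the image of $(s_2,c)$, so $d\leq1-ac$. Similarly, $c\geq c_m$ whenever $m\geq4$ and $(d,c)$ contains the interior of $I_m$.

\smallskip
{\em Step 2: we have $d\leq s_\infty$.} Otherwise, $s_{m+2}\leq d<s_m$ for some even $m\geq2$, and $c\geq c_m$. The image of $(d,s_m)$ is a full interval with left endpoint $d_m\in[d,c)$. Hence
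\[
c\geq d_m+aP_{m+1}(s_m-d)\,.
\]
Set $e\coloneqq c-z>0$. We have $d\leq z-ae\leq d_m$, and Lemma~\ref{lem:ineq}\ref{i:even} gives $s_m\geq z-e/a$. Thus $(1+a)e\geq P_{m+1}(a^2-1)e$. This yields $\kappa\leq(a-1)P_{m+1}\leq1$, a contradiction.

\smallskip
{\em Step 3: we have $d<s_3$.} By Step~2, $c\geq c_m$ for all even $m$. So $c\geq c_\infty$ and $d\leq d_\infty$. Suppose $d\geq s_3$. By Lemma~\ref{lem:ineq}\ref{i:odd}, we have $d<s_5$, and the image of $(d,s_5)\subseteq I_5$ contains $[c_\infty,c_5)$. Hence $c\geq c_5$ and $d\leq d_5<s_3$, a contradiction.

\smallskip
A neighborhood of $s_3$ is thus full, and so is a left neighborhood of $c_3=F_3(s_3)$. Since $B\subseteq[p,q]$, we get $c_3\leq q$, i.e., $\Delta\geq0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
We first pass from initial positions to the variable $s$. If $u_j>0$ for all $j\geq1$, then $u_j+\mu u_{j-1}-s_\infty$ is multiplied by $-\lambda$ at each reset. Being bounded, it vanishes for $j=0$, which confines $(x_0,y_0)$ to a line. Otherwise, let $j\geq1$ be the first index with $u_j=0$, and set $s\coloneqq u_{j+1}=(1-au_{j-1})^+$. For each value of $j$, the number $u_{j-1}$ is given by a nonconstant affine function of $(x_0,y_0)$, because the linear recurrence is invertible. So the initial positions for which $s$ lies in a given null subset of $(0,1]$ have zero area.

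If $\Delta<0$, then $B$ is null by Lemma~\ref{lem:unique} and Rychlik's theorem. This proves~(i).

Assume $\Delta\geq0$. The conditions $p<1-a(1-y_0)<q$ and $(1-b(1-y_0))^+<x_0<y_0$ define a nonempty open set on which $u_1=0$ and $s\in(p,q)$. By Lemma~\ref{lem:trap}, $\mathcal C$ has positive area and $B$ has positive measure. Let $\nu$ be the ergodic acip carried by $B$.

Set $\tau(s)\coloneqq u_1+\dots+u_{m(s)}$ for the trajectory of $(1-s,1)$. Then $0<\tau\leq m$. Both functions are $\nu$-integrable, because $\nu$ has a bounded density and $I_m$ has length $O(\lambda^{-m})$. Consider the points of $B$ for which the Birkhoff averages of $m$, of $\tau$, or of some continuous function fail to converge to the $\nu$-integral. They form a forward-invariant $\nu$-null set. This set is Lebesgue-null, since otherwise it would carry a second ergodic acip. This gives the equidistribution. It also gives the production rate
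\[
R=v_3\int m\,d\nu\Big/\int\tau\,d\nu
\]
along the return indices, and hence along all indices, since the ratio of consecutive return indices tends to $1$.

Finally, a trajectory in $\mathcal C$ has $x_j<1$, and thus $x_j=au_{j-1}$. The inequality $y_{j+1}\geq x_j+u_j$ then reads $u_{j+1}+u_j+au_{j-1}\leq1$. Averaging it gives $R\geq v_1+2v_3$.
\end{proof}

\subsection{Reduction to a skew tent map}
For $\alpha,\beta>1$ with $1/\alpha+1/\beta>1$, consider the {\em skew tent map}
\[
T(\xi)=T_{\alpha,\beta}(\xi)\coloneqq1-\alpha\xi^--\beta\xi^+\,.
\]
It maps its {\em core} $[1-\beta,1]$ onto itself. Like every piecewise expanding map with a single turning point, it has a unique acip~\cite{LY}, and almost every orbit in the core is equidistributed for it. We denote its density by $\rho$, and set $M(\alpha,\beta)\coloneqq\int\xi^-\rho(\xi)\,d\xi$. This number is positive, since the only orbit staying in $[0,1]$ is the fixed point $1/(1+\beta)$.

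\begin{lemma}\label{lem:rate}
On $\Omega$, we have
\[
R=\frac{2(v_1+v_3)}{1-(b-a-1)^2\,M(b^2-a,a)}\,.
\]
\end{lemma}

\begin{proof}
Take $(\alpha,\beta)=(b^2-a,a)$. Since $\kappa<1$, we have $1/\alpha+1/\beta>a-1+1/a>1$. Moreover, $T\geq1-\kappa>0$ on $[1-a,0]$. Set $\gamma\coloneqq(b-a-1)/b$. The substitution $s=1/b+\gamma\xi$ sends the core onto $[d_2,c_2]\subseteq[p,q]$, and turns $T$ into
\[
g(s)\coloneqq1-as-b(1-bs)^+\,.
\]
On this interval, $s<1/b$ thus implies $g(s)>1/b$.

Start from $u_0=0$ and $u_1=s\in[d_2,c_2]$. We claim that $u_{2j+1}=g^j(s)$ and $u_{2j+2}=(1-bu_{2j+1})^+$ for all $j\geq0$. Indeed, by induction, either $u_{2j}=0$ or $u_{2j+1}>1/b$. In both cases~\eqref{eq:rec} gives the stated value of $u_{2j+2}$, and then $u_{2j+3}=g(u_{2j+1})$.

Choosing $s$ typical for both $F$ and $g$, we get $2v_3/R=1/b+\gamma\int\xi\rho+b\gamma M$. Since $T(\xi)=1-a\xi-b^2\xi^-$, invariance gives $(1+a)\int\xi\rho=1-b^2M$. The formula follows.
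\end{proof}

The next lemma rests on a classical series for $\rho$; see Ito, Tanaka, and Nakada~\cite{ITN}. Set $\xi_j\coloneqq T^j(0)$, $D_0\coloneqq1$, and $D_j\coloneqq T'(\xi_1)\cdots T'(\xi_j)$, with the convention $T'(0)=-\beta$.

\begin{lemma}\label{lem:series}
The number $Z\coloneqq\sum_{j\geq1}\xi_j/D_{j-1}$ is positive, and every Lipschitz function $\Phi$ on the core satisfies
\[
\sum_{j\geq1}\frac{\Phi(\xi_j)}{D_{j-1}}=Z\int\Phi'\rho\,.
\]
\end{lemma}

\begin{proof}
From $\xi_{j+1}=1+T'(\xi_j)\xi_j$, we get $\xi_{j+1}/D_j=\sum_{i=0}^j1/D_i$, and hence $\sum_{i\geq0}1/D_i=0$. Let $\chi_j$ be the indicator function of $(-\infty,\xi_j]$. Then $\eta\coloneqq\sum_{j\geq1}\chi_j/D_{j-1}$ vanishes outside the core.

Let $L$ be the transfer operator of $T$ on $\mathbb R$, given by $L\psi(\xi)=\sum_{T(\zeta)=\xi}\psi(\zeta)/|T'(\zeta)|$. Almost everywhere, $L\chi_j-\chi_{j+1}/T'(\xi_j)$ equals $0$ if $\xi_j<0$, and $(1/\alpha+1/\beta)\chi_1$ otherwise. So $L\eta-\eta$ is a multiple of $\chi_1$. As it vanishes to the left of the core, it is zero. By uniqueness of the acip, $\eta$ is a multiple of $\rho$.

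This multiple is positive: the left limit of $\eta$ at $1$ is $1$ if $0$ is not periodic, and $1/(1-1/D_n)$ if $0$ has period $n$. Finally, $\int\Phi'\eta=\sum_j\Phi(\xi_j)/D_{j-1}$, and the choice $\Phi(\xi)=\xi$ identifies the multiple as $Z$.
\end{proof}

We also need to follow $M$ through the usual renormalization of skew tent maps~\cite{ITN,Sim24}. Set
\[
E(\alpha,\beta)\coloneqq\frac1{\beta^2}+\frac1{\alpha\beta}-1\,.
\]

\begin{lemma}\label{lem:renorm}
If $E>0$, then
\[
M(\alpha,\beta)=\frac{\beta-1}{2(1+\alpha\beta)}\Bigl(1-(\beta^2-1)\,M(\beta^2,\alpha\beta)\Bigr)\,.
\]
If $E<0$, then $T$ is topologically mixing on its core, and $\varphi(\xi)\coloneqq\xi^-$ has positive asymptotic variance
\[
\sigma^2\coloneqq\lim_{n\to\infty}\frac1n\int\Bigl(\sum_{j=0}^{n-1}(\varphi\circ T^j-M)\Bigr)^2\rho\,.
\]
\end{lemma}

\begin{proof}
Assume $E>0$. On $[1-\beta,(\beta-1)(\alpha\beta-1)]$, we have $T>1/(1+\beta)>0$, as is checked at the endpoints. The substitution $\xi=(1-\beta)\zeta$ turns $T^2$ on this interval into $T_{\beta^2,\alpha\beta}$ on its core. Let $\tilde\rho$ be the invariant density of the latter map. The acip of $T$ is the average of the measure obtained from $\tilde\rho$ by the substitution and of its image under $T$. So $M(\alpha,\beta)=\frac{\beta-1}2\int\zeta^+\tilde\rho$. Invariance of $\tilde\rho$ gives $(1+\alpha\beta)\int\zeta^+\tilde\rho=1-(\beta^2-1)M(\beta^2,\alpha\beta)$, whence the formula.

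Assume $E<0$, and let $K$ be a nondegenerate subinterval of the core. If $0\notin K$, then $|T(K)|\geq\min(\alpha,\beta)|K|$. If $0\in K$ and $0\notin T(K)$, then $|T^2(K)|\geq|K|/(1+E)$. Lengths being bounded, two consecutive images of $K$ contain $0$. The second of them contains $[0,1]$, and the next one is the core. This proves mixing. Since $\rho$ is bounded away from $0$ on some interval, it also shows that $\rho$ is bounded away from $0$ on the core.

For such a mixing map, $L^n$ contracts exponentially fast the functions of bounded variation with zero integral~\cite{HK}. So $\psi\coloneqq\rho^{-1}\sum_{n\geq1}L^n\bigl((\varphi-M)\rho\bigr)$ is bounded. The function $\hat\varphi\coloneqq\varphi-M+\psi-\psi\circ T$ satisfies $L(\hat\varphi\rho)=0$, which implies $\sigma^2=\int\hat\varphi^2\rho$. If $\sigma=0$, the Birkhoff sums of $\varphi-M$ are therefore uniformly bounded almost everywhere on the core, and thus everywhere by continuity. But they equal $-nM$ at the fixed point, a contradiction.
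\end{proof}

\subsection{Proofs of Theorem~\ref{thm:coin} and Proposition~\ref{prop:infinite}}
We use the following theorem of de Lima and Smania~\cite[Theorem~1.1]{dLS}.

\begin{quote}
Let $(f_t)$ be a $C^2$ family, indexed by a compact interval, of continuous unimodal self-maps of $[0,1]$ with $f_t(0)=f_t(1)=0$ and a common turning point $c$. Assume that they are $C^4$ and uniformly expanding on both sides of $c$, and topologically mixing on $[f_t^2(c),f_t(c)]$. Assume that
\[
J(t)\coloneqq\sum_{0\leq j<n_t}\frac{(\partial_tf_t)(f_t^j(c))}{(f_t^j)'(f_t(c))}\neq0\quad\text{for all $t$,}
\]
where $n_t\leq\infty$ is the period of $c$. Let $\varphi$ be a Lipschitz function with positive asymptotic variance for all $t$, and let $M(t)$ be its integral for the acip of $f_t$. Then, for $t$ uniformly distributed and $h\to0^+$,
\[
\frac{M(t+h)-M(t)}{\Psi(t)\,h\sqrt{\log(1/h)}}
\]
converges in law to a standard normal variable. Here $\Psi(t)$ is the product of $J(t)$ and an explicit positive function of $t$.
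\end{quote}

In what follows, a dot denotes the derivative with respect to the varying velocity $t$. For $(\alpha,\beta)=(b^2-a,a)$, we have $\alpha\beta=ab^2-a^2$ and $b^2>2a$. Hence
\begin{equation}\label{eq:signs}
\dot\beta\geq0\qquad\text{and}\qquad\frac{\dot\alpha}\alpha+\frac{\dot\beta}\beta>0
\end{equation}
when $t$ is $v_1$ or $v_2$, and this implies $\dot E<0$. When $t=v_3$, all three inequalities are reversed.

\begin{proof}[Proof of Theorem~\ref{thm:coin}]
The first assertion follows from Lemmas~\ref{lem:ineq}\ref{i:delta} and~\ref{lem:rate}. For the second, we treat $t\in\{v_1,v_2\}$; the case $t=v_3$ differs only by the signs of the derivatives.

\smallskip
{\em Renormalization.} Starting from $(b^2-a,a)$, replace $(\alpha,\beta)$ by $(\beta^2,\alpha\beta)$ as long as $E>0$. Each replacement at least squares $\min(\alpha,\beta)$, so their number is bounded on $S$. Each of them preserves~\eqref{eq:signs}, so at each stage $E$ vanishes for at most one $t$. After removing finitely many points, $S$ thus splits into finitely many intervals on each of which the process stops at a fixed stage with $E<0$.

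Consider one of these intervals. Let $(\alpha,\beta)$ now be the final pair, $T_t$ its skew tent map, and $M(t)\coloneqq M(\alpha,\beta)$. Lemmas~\ref{lem:rate} and~\ref{lem:renorm} give
\begin{equation}\label{eq:affine}
1/R(t)=A_0(t)+A_1(t)M(t)\,,
\end{equation}
where $A_0$ and $A_1$ are smooth and $A_1$ does not vanish.

\smallskip
{\em Transversality.} Let $\Phi(\xi)\coloneqq(\dot\beta/\beta)\xi^+-(\dot\alpha/\alpha)\xi^-$, so that $\partial_tT_t=\Phi\,T_t'$. Denote by $\rho_-$ and $\rho_+$ the masses of the negative and positive parts of the core; both are positive. By Lemma~\ref{lem:series},
\[
\sum_{j\geq0}\frac{(\partial_tT_t)(\xi_j)}{D_j}=\sum_{j\geq1}\frac{\Phi(\xi_j)}{D_{j-1}}=Z\Bigl(\frac{\dot\alpha}\alpha\,\rho_-+\frac{\dot\beta}\beta\,\rho_+\Bigr)\,.
\]
This number is positive. Indeed, if there was at least one replacement, then $\dot\alpha\geq0$ and $\dot\beta>0$. If there was none, then $T_t$ sends the negative part into the positive one, so that $\rho_+\geq\rho_-$ and~\eqref{eq:signs} applies. When $0$ has period $n$, stopping the sum at $j=n-1$ multiplies it by $1-1/D_n>0$. Hence $J(t)>0$ in all cases.

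\smallskip
{\em Normalization.} Fix $t_0$, and let $U\coloneqq[-1/(\alpha-1),\,\alpha/(\beta(\alpha-1))]$, computed at $t_0$. The map $T_{t_0}$ sends $U$ into itself and both endpoints to the left one, and its core lies in the interior of $U$. Take a smooth function $\chi$ equal to $1$ near this core and to $0$ near the endpoints of $U$. For $t$ close to $t_0$, the maps $T_{t_0}+\chi\cdot(T_t-T_{t_0})$ are uniformly expanding unimodal self-maps of $U$, and agree with $T_t$ on its core. After rescaling $U$ to $[0,1]$, they satisfy the assumptions of de Lima and Smania for $\varphi(\xi)=\xi^-$, by Lemma~\ref{lem:renorm} and the previous paragraph.

\smallskip
{\em Conclusion.} On a small compact interval near $t_0$, equation~\eqref{eq:affine} now gives
\[
\frac1h\Bigl(\frac1{R(t+h)}-\frac1{R(t)}\Bigr)=A_1(t)\Psi(t)\sqrt{\log(1/h)}\;X_h(t)+O(1)\,,
\]
where $X_h$ converges in law to a standard normal variable. The factor $A_1\Psi$ is nonzero and of constant sign. So, for every $C'\geq0$, the left-hand side is above $C'$ with probability tending to $1/2$, and below $-C'$ with probability tending to $1/2$. As $R$ is bounded away from $0$, the two limits of the statement follow on this interval. Finitely many such intervals, with disjoint interiors, cover $S$ up to a set of arbitrarily small measure.
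\end{proof}

The proof of Proposition~\ref{prop:infinite} does not use the central limit theorem.

\begin{proof}[Proof of Proposition~\ref{prop:infinite}]
Take $(\alpha,\beta)=(b^2-a,a)$, and let one velocity $t$ vary around its given value $t_0$. The assumption means that $E=0$ at $t_0$. We have
\[
\xi_1=1\,,\qquad\xi_2=1-a\,,\qquad\xi_3=z+\varepsilon\,,\qquad\text{where }\varepsilon\coloneqq\frac{a^2\alpha E}{1+a}\,.
\]
Thus $\varepsilon(t_0)=0$, and $\dot\varepsilon(t_0)$ is negative for $t\in\{v_1,v_2\}$ and positive for $t=v_3$. In particular, $t-t_0=O(|\varepsilon|)$.

For $t\neq t_0$ close to $t_0$, let $N$ be the largest integer with $a^N|\varepsilon|\leq z$. For $0\leq j\leq N$, we have $\xi_{3+j}=z+(-a)^j\varepsilon\geq0$ and $D_{2+j}=-a\alpha(-a)^j$. In the series of Lemma~\ref{lem:series}, the later terms add up to $O(a^{-N})=O(|\varepsilon|)$. The choices $\Phi(\xi)=-(\xi^-)^2/2$ and $\Phi(\xi)=\xi$ give
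\begin{align*}
ZM&=\frac{(a-1)^2}{2a}+O(|\varepsilon|)=Z(t_0)M(t_0)+O(|\varepsilon|)\,,\\
Z&=2-\frac1a-\frac1{a\alpha}\sum_{j=0}^N\bigl(z(-a)^{-j}+\varepsilon\bigr)+O(|\varepsilon|)=Z(t_0)-\frac{N\varepsilon}{a\alpha}+O(|\varepsilon|)\,.
\end{align*}
As $t\to t_0$, we have $N\to\infty$ and $N\varepsilon\to0$. Therefore $(M(t)-M(t_0))/\varepsilon\to+\infty$. By Lemma~\ref{lem:rate}, $R$ is a smooth function of the velocities and of $M$, with a positive derivative in $M$. The sign of $\dot\varepsilon(t_0)$ gives the result.
\end{proof}

\section{Complementary discussion}\label{sec:compl}

\subsection{Size of the effects}
Crossing the threshold of Theorem~\ref{thm:threshold} can be costly. With velocities $(1.1,3,1)$, we have $\kappa=0.79$, and a set of initial positions of positive area has a production rate above $4.2$. If the middle worker is replaced by one of velocity $10$, then $\Delta=-1$, and the rate is $3$ for almost every initial position.

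The oscillations of Theorem~\ref{thm:coin} are much finer. At the points of Proposition~\ref{prop:infinite}, the series above give $M=(a-1)^2(a+1)/(4a^2)$. For $a=1.1$, the rate exceeds $2(v_1+v_3)$ by only about $0.08\%$. Thus Theorem~\ref{thm:coin} rules out a sensitivity analysis based on derivatives, but it does not say that a substantial increase of $v_1$ is useless.

\subsection{The set \texorpdfstring{$\Sigma$}{Sigma} and the long cycles}
The set $\Sigma$ of~\cite[Section~3.1]{ADLM} has positive area and does not contain $(0,0)$. By Theorem~\ref{thm:threshold}, it cannot be invariant when~\eqref{eq:H} holds and $\Delta<0$. The invariance asserted there thus needs a restriction on the velocities; our proofs do not rely on it. Theorem~\ref{thm:threshold} also shows that, under~\eqref{eq:H}, no cycle other than the standard one attracts a set of positive area. For the velocities $(1.2,3,1)$, long cycles are therefore exceptional, and almost every trajectory in $\mathcal C$ is aperiodic.

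\subsection{Case when \texorpdfstring{$v_2<v_1+v_3$}{v2 < v1 + v3}}\label{subsec:eight}
The standard cycle is presented as the only stable cycle of Region~3 in~\cite{BBE}; see also~\cite[Section~3.1]{ADLM}. Without~\eqref{eq:H}, this is false. Take the velocities $(21,30,20)$ and $s\in[0.58,0.59]$. Then~\eqref{eq:rec} produces the sequence
\[
0\,,\quad s\,,\quad1-1.5s\,,\quad1.2s-0.5\,,\quad0.7-0.225s\,,\quad0\,,\quad s'\,,\quad1-1.5s'\,,\quad0\,,\quad s''\,,
\]
with $s'=0.265+0.23625s$ and $s''=0.367375+0.37209375s$. The map $s\mapsto s''$ is a contraction of $[0.58,0.59]$ into its interior. The last two zeros are positive parts of strictly negative numbers, and the nonzero terms are strictly positive. We get an attracting $8$-cycle, which persists under small changes of the velocities. It is an instance of the mode-locking known for the border-collision normal form~\cite{Sim24}.

\subsection{Beyond \texorpdfstring{$\Omega$}{Omega}}
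When $\kappa>1$ and $\Delta\geq0$, as for $(1.2,3,1)$, the rate $R$ exists by Theorem~\ref{thm:threshold}, but Theorem~\ref{thm:coin} does not apply. The proof of Lemma~\ref{lem:unique} shows that the support of $\nu$ then contains all the points $s_m$ with $m\geq2$. Each of them should contribute to the variation of $R$, and we do not know how to exclude cancellations. We expect $R$ to be nowhere monotone there as well.

\begin{thebibliography}{99}

\bibitem{ADLM} Y.~Alghouass, A.~Driouch, M.~Lagmah, and F.~Meunier. Bucket brigades: uniqueness of the fixed point and three-worker asymptotics. arXiv:2604.17127, 2026.

\bibitem{Bal} V.~Baladi. On the susceptibility function of piecewise expanding interval maps. {\em Comm. Math. Phys.}, 275:839--859, 2007.

\bibitem{BBE} J.~J. Bartholdi, L.~A. Bunimovich, and D.~D. Eisenstein. Dynamics of two- and three-worker ``bucket brigade'' production lines. {\em Oper. Res.}, 47:488--491, 1999.

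\bibitem{BE} J.~J. Bartholdi and D.~D. Eisenstein. A production line that balances itself. {\em Oper. Res.}, 44:21--34, 1996.

\bibitem{BEL} J.~J. Bartholdi, D.~D. Eisenstein, and Y.~F. Lim. Deterministic chaos in a model of discrete manufacturing. {\em Naval Res. Logist.}, 56:293--299, 2009.

\bibitem{dLS} A.~de Lima and D.~Smania. Central limit theorem for the modulus of continuity of averages of observables on transversal families of piecewise expanding unimodal maps. {\em J. Inst. Math. Jussieu}, 17:673--733, 2018. arXiv:1503.01423.

\bibitem{HK} F.~Hofbauer and G.~Keller. Ergodic properties of invariant measures for piecewise monotonic transformations. {\em Math. Z.}, 180:119--140, 1982.

\bibitem{ITN} S.~Ito, S.~Tanaka, and H.~Nakada. On unimodal linear transformations and chaos I, II. {\em Tokyo J. Math.}, 2:221--259, 1979.

\bibitem{Kow} P.~Kowalczyk. Robust chaos and border-collision bifurcations in non-invertible piecewise-linear maps. {\em Nonlinearity}, 18:485--504, 2005.

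\bibitem{LY} T.-Y. Li and J.~A. Yorke. Ergodic transformations from an interval into itself. {\em Trans. Amer. Math. Soc.}, 235:183--192, 1978.

\bibitem{Ry} M.~Rychlik. Bounded variation and invariant measures. {\em Studia Math.}, 76:69--80, 1983.

\bibitem{Sim24} D.~J.~W. Simpson. The two-dimensional border-collision normal form with a zero determinant. arXiv:2408.04790, 2024.

\bibitem{Sim26} D.~J.~W. Simpson. One-dimensional first return maps for the two-dimensional border-collision normal form with a zero determinant. arXiv:2606.08901, 2026.

\end{thebibliography}

\end{document}
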